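# A NOTE ON THE NUMBER OF EVALUATIONS NEEDED UNDER ONE-STAGE CONTRACTION WITH UNKNOWN WEIGHTS AND UNDER J-STAGE CONTRACTION

Claude

*Autonomous unpublished manuscript*

Van Nunen and Wessels replace $J$-stage contraction by one-stage contraction in a suitable weighted supremum norm. This note shows what the mere existence of such a norm is worth. If an operator on $\mathbb R^d$ is a $\rho$-contraction for some unknown weight function, then $O(d\log(2d/((1-\rho)\varepsilon)))$ evaluations locate its fixed point to relative error $\varepsilon$ in the unknown norm. Suppose instead that its $t$-th iterate is only known to have Lipschitz constant $(1+\delta)\rho^t$ in the supremum norm. Then, for fixed $\delta,\eta>0$ and $\rho$ near 1, more than $(1-\rho)^{-1+\eta}$ evaluations can be necessary, even in dimension polylogarithmic in $1/(1-\rho)$. Only evaluations are counted, and the operators are not assumed to be monotone.

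Van Nunen and Wessels [11] study semi-Markov decision processes whose unbounded rewards satisfy the conditions of Lippman [8]. These conditions give $J$-stage contraction in the sense of Denardo [4]. In [11] a weight function is constructed that gives contraction in one stage, and this form is recommended for computation. It is also recalled there that every $J$-stage contraction contracts in one stage after a change of metric, by constructions of Walter [14] and of Fox. Two questions arise. Is a weight function of any use when it is only known to exist? And does it matter that the new metric is a weighted supremum norm? Successive approximation has essentially the same error bound in all these situations. Nevertheless, on a finite state space both answers turn out to be yes.

For a *known* supremum norm on the unit cube, Chen, Li and Yannakakis [2] proved that a number of evaluations polynomial in the dimension and in the number of digits of accuracy suffices. Haslebacher, Lill, Schnider and Weber [6] extended this to $\ell_p$-norms. Fearnley [5] describes a polynomial time algorithm for the supremum norm, which he attributes to OpenAI. Known weights can be removed by scaling, but these results do not cover unknown weights. On the negative side, exponential lower bounds are known for Lipschitz maps that need not contract at all [7], and contraction in a general metric given by a circuit is CLS-complete [3]. The lower bound below holds for metrics arbitrarily close to the supremum norm, and it nearly matches successive approximation.

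The state space is $S=\{1,\dots,d\}$. For a function $v>0$ on $S$ write
$$\|u\|_v=\max_i |u_i|/v_i .$$
An algorithm has access to $U:\mathbb R^d\to\mathbb R^d$ only through *evaluations*: it chooses $u$ and receives $Uu$. Its other work, in exact real arithmetic, is not counted. Let $0<\rho<1$ and $J=1/(1-\rho)$. The two conditions to be compared are the following.

**(A)** There are a point $u^*$ and a function $v>0$ such that
$$\|Uu-u^*\|_v\le\rho\|u-u^*\|_v\quad\text{for all }u .$$

**(B)** For a given $\delta\in(0,1]$,
$$\|U^tu-U^tu'\|_\infty\le(1+\delta)\rho^t\|u-u'\|_\infty\quad\text{for all }u,u'\text{ and }t=0,1,\dots.$$

In both cases $U$ has a unique fixed point $u^*$. Condition (A) is called pseudo-contraction in [1]. It holds for every $\rho$-contraction in a weighted supremum norm, and hence for the optimal return operator under the conditions of [11].

Under (B), $U$ is a $\lceil J\rceil$-stage contraction. By [11, Lemma 3] it is also a one-stage $\rho$-contraction for the metric
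$$\nu(u,u')=\sup_{t\ge 0}\rho^{-t}\|U^tu-U^tu'\|_\infty ,$$
which lies between $\|u-u'\|_\infty$ and $(1+\delta)\|u-u'\|_\infty$. Under either condition, successive approximation from $0$ reaches relative error $\varepsilon$ in $O(J\log(2/\varepsilon))$ evaluations.

THEOREM 1. *There is a deterministic algorithm with the following property. Given only $d$, $\rho$, $\varepsilon\in(0,1]$ and access to an operator satisfying* (A), *it makes*
$$O\big(d\log(2dJ/\varepsilon)\big)$$
*evaluations and returns a point $\bar u$ such that*
$$\|\bar u-u^*\|_v\le\varepsilon\|u^*\|_v$$
*for every $v$ for which* (A) *holds.*

No bound on the weights, on their ratios or on $u^*$ is required, and none enters the number of evaluations.

THEOREM 2. *Fix $\delta\in(0,1]$ and $\eta\in(0,1)$. For every sufficiently large $J$ there is a dimension $d\le(\ln J)^{3\lceil1/\eta\rceil+3}$ with the following property. For every algorithm, possibly randomized, that makes at most $J^{1-\eta}$ evaluations, there is an operator on $\mathbb R^d$ satisfying* (B) *on which the output $\bar u$ satisfies*
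$$\|\bar u-u^*\|_\infty\le\tfrac12\|u^*\|_\infty$$
*with probability at most $1/4$.*

In the dimension of theorem 2, a power of $\log J$ evaluations therefore suffices under (A). Under (B), no method improves on successive approximation by a fixed power of $J$.

Theorem 1 follows from lemmas 1 and 2, and theorem 2 from lemmas 3 to 6. Auxiliary notation is local to each of the two proofs.

The algorithm keeps a finite list of guesses about $u^*$ and $v$. Each guess bets on the signs of $Uu-u$, and $U$ is evaluated where the bets cancel. Balanced query points come from [2], and their construction by Brouwer's theorem from [6]. The accounting is that of the halving algorithm [9] and of defensive forecasting [13]. The additional difficulty is that no finite list approximates all weight functions. A guess will therefore describe $v_i$ relative to a number that the algorithm may only observe later.

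Put
$$\lambda=(1-\rho)/4,\qquad m=\lceil10/(\lambda\varepsilon)\rceil\ge40,$$
and let $T$ be the least positive odd integer with
$$T>2d+2+2d\log_2(18m^3T^2).\tag{1}$$
Then $T=O(d\log(dm))$. A *guess* $h$ specifies, for each state $i$,

- a round $\tau_i\in\{1,\dots,T+1\}$,
- an integer $n_i$ with $|n_i|\le m^2T$,
- a multiple $y_i$ of $1/m$ in $[-1,1]$.

The set $H$ of guesses has at most $(18m^3T^2)^d$ elements.

In round $t=1,\dots,T$ the algorithm holds a box $B^t=\prod_i[-s_i^t,s_i^t]$ and a capital $W_h^t\ge0$ for each guess. Initially $s^1=0$ and $W_h^1=1/|H|$. For a guess $h$, define in round $t$
$$c_i=\begin{cases}(1+1/m)^{n_i}/s_i^{\tau_i}&\text{if }\tau_i\le t\text{ and }s_i^{\tau_i}>0,\\0&\text{otherwise.}\end{cases}$$
For $u\in B^t$ put
$$e_i=y_i-c_iu_i,\qquad \alpha=\max_i|e_i|,\qquad p_i=\operatorname{sgn}(e_i)\big(|e_i|-(1-\lambda)\alpha\big)^+,$$
$$g_h(u)=\min\{1,(4\alpha/\varepsilon-1)^+\}\;p/\|p\|_1 ,$$
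with $g_h(u)=0$ if $\alpha=0$. The map $g_h$ is continuous. It satisfies $\|g_h\|_1\le1$, with equality when $\alpha\ge\varepsilon/2$. The *bet* $\hat g_h$ is obtained from $g_h$ by setting to zero every component $i$ with $c_is_i^t<1$.

The algorithm chooses $u^t\in B^t$ with
$$\Big\|\sum_hW_h^t\,\hat g_h(u^t)\Big\|_1\le1/T.\tag{2}$$
It evaluates $f^t=Uu^t-u^t$ and sets
$$W_h^{t+1}=W_h^t\Big(1+\sum_i\operatorname{sgn}(f_i^t)\,\hat g_{h,i}(u^t)\Big),\qquad s_i^{t+1}=\max\{s_i^t,\;m|f_i^t|\}.$$
The output $\bar u$ is the componentwise median of $u^1,\dots,u^T$.

LEMMA 1. *A point satisfying* (2) *can be found in every round. The capitals remain nonnegative, and their sum never exceeds $2$.*

PROOF. Let $G=\sum_hW_h^t\hat g_h$. If $u_i=s_i^t$ and $c_is_i^t\ge1$, then $e_i\le0$. Hence $G_i\le0$ on the face $u_i=s_i^t$. Likewise $G_i\ge0$ on the face $u_i=-s_i^t$.

By Brouwer's theorem, some $u\in B^t$ equals the componentwise projection of $u+G(u)$ on $B^t$. The boundary signs force $G(u)=0$. By continuity, a search through the points of $B^t$ whose components are rational multiples of the $s_i^t$ finds a solution of (2).

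The capitals stay nonnegative because $\|\hat g_h\|_1\le1$. By (2), their sum grows by at most $1/T$ per round. ∎

LEMMA 2. *Suppose that* (A) *holds and $\|u^*\|_v=1$. There is a guess whose capital never decreases and doubles in all but at most $d$ of the rounds with $\|u^t-u^*\|_v>\varepsilon$.*

PROOF. By (A), $\|f^t\|_v\le2\|u^t-u^*\|_v\le2(1+\|s^t\|_v)$. Induction gives $\|s^t\|_v\le(3m)^t$.

The guess is chosen in view of the completed run. Take $y_i$ within $1/m$ of $u_i^*/v_i$. Let $\tau_i$ be the first round with $s_i^t\ge v_i/m$, and put
$$n_i=\left\lceil\frac{\ln(s_i^{\tau_i}/v_i)}{\ln(1+1/m)}\right\rceil .$$
If there is no such round, put $\tau_i=T+1$ and $n_i=0$. Since $|n_i|\le1+2mT\ln(3m)\le m^2T$, this guess $h$ belongs to $H$.

Fix a round $t$, and write $u=u^t$ and $r=\|u-u^*\|_v$. If $t<\tau_i$, then $c_i=0$ and $|u_i|/v_i<1/m$. If $t\ge\tau_i$, then $1\le c_iv_i<1+1/m$ and $|u_i|/v_i\le1+r$. In both cases
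$$\left|e_i-\frac{u_i^*-u_i}{v_i}\right|\le\frac{2+r}{m},\qquad\text{and hence}\qquad|\alpha-r|\le\frac{2+r}{m}.\tag{3}$$

Suppose that $g_{h,i}(u)\ne0$. Then $\alpha>\varepsilon/4$, and (3) gives
$$2+r\le\tfrac{40}{39}(2+\alpha)\le10\alpha/\varepsilon .$$
So the errors in (3) are at most $\lambda\alpha$. Put $\sigma=\operatorname{sgn}(e_i)$. Using $|e_i|>(1-\lambda)\alpha$ and (A), we obtain
$$\frac{\sigma f_i^t}{v_i}\ge\frac{\sigma(u_i^*-u_i)}{v_i}-\rho r\ge(1-2\lambda)\alpha-\rho(1+\lambda)\alpha\ge\lambda\alpha>\frac1m .\tag{4}$$
Thus every nonzero component of $g_h(u)$ has the sign of $f_i^t$, and the capital of $h$ does not decrease.

If $r>\varepsilon$, then (3) gives $\alpha\ge r(1-3/(m\varepsilon))>\varepsilon/2$, so $\|g_h(u)\|_1=1$. The capital then doubles, unless $c_is_i^t<1$ for some $i$ with $g_{h,i}(u)\ne0$. In that case $s_i^t<v_i$, because $s_i^t\ge v_i$ would imply $t\ge\tau_i$ and $c_i\ge1/v_i$. On the other hand, (4) gives $s_i^{t+1}\ge v_i$. Since $s_i^t$ is nondecreasing in $t$, this happens at most once for each $i$. ∎

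PROOF OF THEOREM 1. If $u^*=0$, all boxes equal $\{0\}$ and $\bar u=0$. Otherwise take any $v$ satisfying (A), scaled so that $\|u^*\|_v=1$. The capital in lemma 2 starts at $1/|H|$ and never exceeds $2$. So at most $d+1+\log_2|H|$ rounds have $\|u^t-u^*\|_v>\varepsilon$.

By (1), more than half of the $u^t$ lie in the box $\{u:\|u-u^*\|_v\le\varepsilon\}$. Their componentwise median therefore lies in it too. The run does not depend on $v$, so the conclusion holds for all such $v$ at once. ∎

The operators for theorem 2 carry out a hierarchy of tasks. A task has $n$ steps, and each step needs a random key. The key is disclosed only when a subtask on the next level is more than half completed. The subtasks of one level share their coordinates, which keeps the dimension small. They also run faster than their parent, so that waiting for them hardly affects the Lipschitz constants.

Take integers $k,n\ge2$ and put
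$$N=6n,\qquad D=\lceil2N^2\ln(8n^{2k})\rceil,\qquad\theta=\left\lceil\frac{672\,kN}{\ln(1+\delta)}\right\rceil^{-1},\qquad d=knD.$$
For $j=1,\dots,k$ and $\ell=1,\dots,n$ let
$$w_j=(4N)^{j-1},\qquad\gamma_j=\theta^{k-j},\qquad b_\ell=6\ell-5 .$$
A point $x\in\mathbb R^d$ consists of levels $x_1,\dots,x_k$, and level $j$ consists of blocks $x_{j,1},\dots,x_{j,n}\in\mathbb R^D$. Write $|\cdot|$ for the maximum norm and
$$\|x\|=\max_j|x_j|/w_j .$$
We work with this norm. Dividing level $j$ by the known number $w_j$ turns it into $\|\cdot\|_\infty$.

A *task* of level $j$ is a word $\omega$ of length $j-1$ in the letters $1,\dots,n$. Each word $\omega\ell$ of length $1,\dots,k$ receives a *key* $\sigma_{\omega\ell}\in\{-1,1\}^D$. Two functions with Lipschitz constant 1 will be used:
$$\psi(y)=(2-|y-2|)^+,\qquad\varphi(y)=\min\{1,(3-|y-2|)^+\}.$$

Let $x\in X=[-N,N]^d$. The *goal* $\Lambda_\omega$ and the *progress* $a_\omega$ of each task are defined recursively, starting from $\Lambda_\emptyset=N$. For $\omega$ of level $j$, put
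$$q_{\omega\ell}=\langle x_{j,\ell},\sigma_{\omega\ell}\rangle/D,$$
$$a_\omega=\min\Big\{\Lambda_\omega,\;1+\min_\ell\big(b_\ell+\max\{1,q_{\omega\ell}\}\big)\Big\},\tag{5}$$
$$\Lambda_{\omega\ell}=N\varphi(a_\omega-b_\ell)\qquad(j<k).$$
Further, let
$$\chi_{\omega\ell}=\min\{1,\;2(\Lambda_{\omega\ell}-a_{\omega\ell})/N\}\quad(j<k),\qquad\chi_{\omega\ell}=0\quad(j=k).$$

Always $0\le a_\omega\le\Lambda_\omega\le N$. Call $\omega$ *active* at $x$ if $\Lambda_\omega>0$. The task $\omega\ell$ is active exactly when $6\ell-6<a_\omega<6\ell$. Hence each level has at most one active task.

Define the following blocks, where the sums run over the tasks of level $j$:
$$Z_{j,\ell}=\sum_\omega(\Lambda_\omega-b_\ell)^+\sigma_{\omega\ell},\qquad R_{j,\ell}=\sum_\omega(a_\omega-b_\ell)^+\sigma_{\omega\ell},$$
$$E_{j,\ell}=\sum_\omega\psi(a_\omega-b_\ell)\,\chi_{\omega\ell}\,\sigma_{\omega\ell}.$$
Only an active task contributes to these sums. Also, $Z_j$ depends only on $x_1,\dots,x_{j-1}$. The operator is
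$$(Ux)_j=x_j+\gamma_j\,[R_j-E_j-x_j],\tag{6}$$
where $[\,\cdot\,]$ truncates each component to $[-1,1]$.

Since $0\le\psi(y)\le y^+$, we have $|R_j-E_j|\le N$, and $U$ maps $X$ into $X$. For $x\notin X$, define $Ux$ by first projecting $x$ componentwise on $X$. This projection does not increase distances. Lemmas 3 to 5 hold for every choice of keys.

LEMMA 3. *As maps from $(X,\|\cdot\|)$ to $(\mathbb R^{nD},|\cdot|)$, the functions $Z_j$, $R_j$ and $E_j$ have Lipschitz constants at most $w_j/2$, $w_j$ and $42w_j$, respectively.*

PROOF. For $\omega$ of level $j$, each $q_{\omega\ell}$ has Lipschitz constant at most $w_j$. Since $Nw_j=w_{j+1}/4$, induction on $j$ shows that $\Lambda_\omega$ has constant at most $w_j/4$ and $a_\omega$ has constant at most $w_j$.

Compare two points $x,x'$. If at most one task of level $j$ is active at either of them, the bounds for $Z_j$ and $R_j$ follow at once. Otherwise different tasks $\omega$ and $\omega'$ are active at $x$ and $x'$, so that $\Lambda_\omega(x')=\Lambda_{\omega'}(x)=0$. The differences of $Z_j$ and of $R_j$ are then at most
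$$\Lambda_\omega(x)+\Lambda_{\omega'}(x')\le\tfrac12w_j\|x-x'\|.$$

The function $\chi_{\omega\ell}$ has constant at most $(2/N)(5/4)(4Nw_j)=10w_j$. As $\psi\le2$ and $\chi_{\omega\ell}\le1$, each term of $E_{j,\ell}$ has constant at most $21w_j$. At most two terms are involved. ∎

Put $t_{k+1}=0$ and $t_j=t_{j+1}+4N/\gamma_j$. These are integers, and $t_j\le8N/\gamma_j$.

LEMMA 4. *Let $x=U^tx^0$ with $x^0\in X$ and $t\ge t_j$. Then $|x_j-Z_j(x)|\le1$, and $a_\omega=\Lambda_\omega$ for all tasks of level $j$. In particular $R_j(x)=Z_j(x)$, and $E_{j-1}(x)=0$ if $j>1$.*

PROOF. For any $x\in X$ put $e=|x_j-Z_j(x)|$. If $\omega$ is the active task of level $j$, then $q_{\omega\ell}\ge\Lambda_\omega-b_\ell-e$ for all $\ell$. By (5),
$$0\le\Lambda_\omega-a_\omega\le(e-1)^+,\qquad|R_j-Z_j|\le(e-1)^+.\tag{7}$$
For inactive tasks $a_\omega=\Lambda_\omega=0$. It therefore suffices to prove $e\le1$ for $t\ge t_j$.

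We use downward induction on $j$. For $t\ge t_{j+1}$ we have $E_j=0$, by definition if $j=k$ and by the induction hypothesis otherwise. The function $(y,z)\mapsto y+\gamma_j[z-y]$ is odd, and nondecreasing in both arguments. Apply it to the components of $x_j-Z_j$ and $R_j-Z_j$. By (7),
$$|(Ux)_j-Z_j(x)|\le e-\gamma_j\min\{e,1\}.$$

In one step, a level $i<j$ moves by at most $\gamma_i$. Moreover $\gamma_i/w_i\le\gamma_j/w_j$, since $4N\theta\le1$. By lemma 3, $Z_j$ then moves by at most $\gamma_j/2$. So the next value of $e$ is at most
$$e-\gamma_j\min\{e,1\}+\gamma_j/2 .$$
Thus $e$ falls by at least $\gamma_j/2$ per step while it exceeds $1$, and it stays at most $1$ afterwards. Since $e\le2N$, a further $4N/\gamma_j$ steps suffice. ∎

LEMMA 5. *If $J\ge32N/(\gamma_1\ln(1+\delta))$, then $\|U^tx-U^tx'\|\le(1+\delta)\rho^t\|x-x'\|$ for all $x$, $x'$ and $t$.*

PROOF. We may assume that $x,x'\in X$. Put $\Delta_t=\|U^tx-U^tx'\|$ and compare the two trajectories. By (6), the new difference in a component of level $j$ is a convex combination of the old difference and the difference in that component of $R_j-E_j$. The latter has coefficient at most $\gamma_j$. By lemma 4, $E_j$ vanishes on both trajectories from time $t_{j+1}$ on. Lemma 3 now gives
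$$\Delta_{t+1}\le\Big(1+42\sum_{j:\,t<t_{j+1}}\gamma_j\Big)\Delta_t .$$
Since $\gamma_jt_{j+1}\le8N\theta$, it follows that for all $t$
$$\Delta_t\le e^{336kN\theta}\Delta_0\le(1+\delta)^{1/2}\Delta_0 .$$

From time $t_1$ on, lemma 4 reduces (6) to $(Ux)_j=(1-\gamma_j)x_j+\gamma_jZ_j$ on every level. By lemma 3 we then have $\Delta_{t+1}\le(1-\gamma_1/2)\Delta_t$.

The assumption on $J$ gives $\rho\ge1-\gamma_1/2$ and $\rho^{t_1}\ge e^{-2t_1/J}\ge(1+\delta)^{-1/2}$. Hence
$$\Delta_t\le(1+\delta)^{1/2}\rho^{(t-t_1)^+}\Delta_0\le(1+\delta)\rho^t\Delta_0 .\qquad∎$$

Define $x^*$ by $x^*_{1,\ell}=(N-b_\ell)\sigma_\ell$ and $x_j^*=0$ for $j>1$. At this point $a_\emptyset=N$, no other task is active, and all $E_j$ vanish. So $Ux^*=x^*$, and $\|x^*\|=N-1$.

LEMMA 6. *Let the keys be independent and uniformly distributed. An algorithm making $T<(n/2)^{k-1}/k$ evaluations returns a point within distance $\|x^*\|/2$ of $x^*$ with probability at most $1/4$.*

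PROOF. Fix the random choices of the algorithm. By projection, we may assume that its queries and its output lie in $X$.

Say that $x$ *hits* the word $\omega\ell$ if $q_{\omega\ell}>1$. Say that $x$ *exposes* $\omega\ell$ if it does not hit this word, but the coefficient
$$A_{\omega\ell}=(a_\omega-b_\ell)^+-\psi(a_\omega-b_\ell)\chi_{\omega\ell}$$
of $\sigma_{\omega\ell}$ in $R-E$ is nonzero.

Suppose that $x$ exposes $\omega\ell$. By (5), $b_\ell<a_\omega\le b_\ell+2$. These intervals are disjoint and $\omega$ must be active, so a point exposes at most one word of each length. Suppose also that $\omega\ell$ has length less than $k$. Then
$$\Lambda_{\omega\ell}=N,\qquad A_{\omega\ell}=(a_\omega-b_\ell)(1-\chi_{\omega\ell}).$$
Hence $\chi_{\omega\ell}<1$, which means $a_{\omega\ell}>3n$. By (5), $x$ hits $\omega\ell\ell'$ whenever $b_{\ell'}+2\le3n$, that is, whenever $\ell'\le(n+1)/2$. Thus
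$$x\text{ hits at least }n/2\text{ of the one-letter extensions of }\omega\ell.\tag{8}$$

Now run the algorithm against a simulator that keeps a set $K$ of words, initially empty. At each query, the simulator computes all coefficients with $\max\{1,q_{\omega\ell}\}$ replaced by $1$ for the words outside $K$. It adds the words with nonzero coefficient $A_{\omega\ell}$ to $K$, reads their keys, and answers by (6).

Given the history of this simulated run, the keys outside $K$ are independent and uniform. By Hoeffding's inequality, a fixed $x\in X$ hits a given word outside $K$ with probability at most $\exp(-D/(2N^2))$. There are at most $2n^k$ words. Including the output, there are at most $T+1\le n^k$ points. By the choice of $D$, with probability at least $3/4$ none of these points hits a word outside the current set $K$.

On this event the simulated and the true runs coincide, and $K$ consists of the exposed words. In particular $|K|\le kT$. Suppose that the output is within $(N-1)/2$ of $x^*$. Then its value of $q_1$ is at least $(N-1)/2>1$, so the one-letter word $1$ belongs to $K$. By (8), every word of $K$ of length less than $k$ has at least $n/2$ one-letter extensions in $K$. Hence $|K|\ge(n/2)^{k-1}>kT$, a contradiction. ∎

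PROOF OF THEOREM 2. Put $c=\lceil1/\eta\rceil$ and $n=k^c$. Let $J_k$ be the threshold in lemma 5, and let $T_k=(n/2)^{k-1}/k$. As $k\to\infty$,
$$\ln J_k=(c+1+o(1))\,k\ln k,\qquad\ln T_k=(c+o(1))\,k\ln k,\qquad d=O(k^{3c+2}\ln k).$$
Given $J$, take the largest $k$ with $J_k\le J$. Since $\ln J_{k+1}/\ln J_k\to1$, we have $T_k=J^{c/(c+1)+o(1)}$. For large $J$ it follows that $T_k>J^{1-\eta}$ and $d\le(\ln J)^{3c+3}$.

After rescaling the levels, lemma 5 gives (B) for every choice of keys. By lemma 6, each algorithm with at most $J^{1-\eta}$ evaluations succeeds with probability at most $1/4$ for some choice of keys. ∎

REMARKS. (1) Theorem 1 needs neither monotonicity nor convexity of $U$. It applies, for instance, to the value operator of a finite zero-sum Markov game whose discounted transition weights satisfy
$$\sum_jp(j\mid i,a,b)\,v_j\le\rho v_i$$
for some $v>0$ and all states and actions. Existence theorems for weight functions, such as that for transient models in Veinott [12], can thus be used without constructing the function. Only an upper bound $\rho<1$ for the contraction factor is needed.

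(2) The conversions from $J$ stages to one stage in [11, Remark 3] look alike, but they differ in value. Conversion to a weighted supremum norm yields the logarithmic bound of theorem 1. Conversion to the metric $\nu$ yields no such bound, even when $\nu$ is within a factor $1+\delta$ of a known norm.

(3) Theorem 1 is not a polynomial time result, because the algorithm sums over exponentially many guesses. This note does not settle whether the polynomial running time in [5] can be retained when the weights are unknown.

(4) The operators of theorem 2 are not claimed to be monotone, so that theorem gives no lower bound for Markov decision processes or games. Two intermediate cases are left open: monotone operators satisfying (B), and contractions with respect to an arbitrary unknown norm.

**References**

1. BERTSEKAS, D. P. AND TSITSIKLIS, J. N., *Neuro-Dynamic Programming*, Athena Scientific, Belmont, 1996.
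2. CHEN, X., LI, Y. AND YANNAKAKIS, M., "Computing a Fixed Point of Contraction Maps in Polynomial Queries," *Proc. 56th ACM Symposium on Theory of Computing*, 2024.
3. DASKALAKIS, C., TZAMOS, C. AND ZAMPETAKIS, M., "A Converse to Banach's Fixed Point Theorem and Its CLS-Completeness," *Proc. 50th ACM Symposium on Theory of Computing*, 2018.
4. DENARDO, E. V., "Contraction Mappings in the Theory Underlying Dynamic Programming," *SIAM Review*, Vol. 9 (1967), pp. 165–177.
5. FEARNLEY, J., "How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time," arXiv:2612.02217, 2026.
6. HASLEBACHER, S., LILL, J., SCHNIDER, P. AND WEBER, S., "Query-Efficient Fixpoints of $\ell_p$-Contractions," *Proc. 66th IEEE Symposium on Foundations of Computer Science*, 2025.
7. HIRSCH, M. D., PAPADIMITRIOU, C. H. AND VAVASIS, S. A., "Exponential Lower Bounds for Finding Brouwer Fixed Points," *J. Complexity*, Vol. 5 (1989), pp. 379–416.
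8. LIPPMAN, S. A., "On Dynamic Programming with Unbounded Rewards," *Management Science*, Vol. 21 (1975), pp. 1225–1233.
9. LITTLESTONE, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, Vol. 2 (1988), pp. 285–318.
10. NEMIROVSKY, A. S. AND YUDIN, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983. (Background for the standard device of hidden directions used in lemma 6.)
11. VAN NUNEN, J. A. E. E. AND WESSELS, J., "A Note on Dynamic Programming with Unbounded Rewards," *Management Science*, Vol. 24 (1978), pp. 576–580.
12. VEINOTT, A. F., JR., "Discrete Dynamic Programming with Sensitive Discount Optimality Criteria," *Ann. Math. Statist.*, Vol. 40 (1969), pp. 1635–1660.
13. VOVK, V., TAKEMURA, A. AND SHAFER, G., "Defensive Forecasting," *Proc. 10th International Workshop on Artificial Intelligence and Statistics*, 2005.
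14. WALTER, W., "A Note on Contraction," *SIAM Review*, Vol. 18 (1976), pp. 107–111.
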